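# Exact Support Recovery under First-Order Conditions: The Sharp Rate and a Lattice-Based Computational Gap for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard thresholding methods recover the support of a $k$-sparse risk minimizer in $\mathbb R^p$, with nonzero entries of size at least $\mu\le 1/(4\sqrt k)$, from $O(k\log p/\mu^2)$ samples. They need only first-order convexity and smoothness. We determine how much of the factor $k$ is necessary. We consider a Gaussian design with unknown, well-conditioned covariance, a loss with a Lipschitz and sub-Gaussian derivative, and a locally strongly convex risk whose minimizer lies in the unit ball. No model is assumed for the response.

We show that $O((\sqrt k+\log p)/\mu^2)$ samples suffice, using an exponential-time estimator. This order is optimal for the Huber loss and the asymmetric squared loss when $k$ is large and $p\ge2k$. For these losses, with $p$ and $1/\mu$ polynomial in $k$, we also show that no polynomial-time algorithm succeeds with $k^{1-\epsilon}/\mu^2$ samples, provided that Continuous Learning With Errors is hard. Under that assumption, hard thresholding is nearly optimal among efficient methods, although it is polynomially suboptimal statistically. The gap persists without sparsity: the optimal coordinatewise error is $p^{1/4}/\sqrt n$ for $n\gtrsim p^{3/2}$, while efficient estimators cannot reach $p^{1/2-\epsilon}/\sqrt n$ when $n=p^a$ for an integer $a\ge2$.

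## 1 Introduction

Variable selection asks which few of many features enter a predictor. Given independent samples $(u^{(i)},v^{(i)})$, a standard formulation is

$$\min_{w\in\mathbb R^p} f_n(w):=\frac1n\sum_{i=1}^n\ell(w^\top u^{(i)},v^{(i)})\quad\text{s.t. }\|w\|_0\le k. \tag{1}$$

The goal is to find the support $S$ of a sparse minimizer $\bar w$ of the population risk. Problem (1) is NP-hard (Natarajan, 1995). Iterative hard thresholding (IHT; Blumensath & Davies, 2009) and hard thresholding pursuit (HTP; Foucart, 2011) nevertheless estimate $\bar w$ well under restricted strong convexity and smoothness, or RSC/RSS (Jain et al., 2014).

### 1.1 An open problem: the minimum signal under first-order conditions

Yuan, Li and Zhang (2016) analyzed support recovery by HTP. Their theory needs only RSC/RSS, whereas the general theory of $\ell_1$-regularization uses third derivatives of the loss (Li et al., 2015). They also sought to remove the factor $\sqrt k$ from the condition on the smallest nonzero entry $\bar w_{\min}$.

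Several of their deterministic conditions have no explicit $\sqrt k$. In their statistical examples, however, recovery of small entries requires $\bar w_{\min}\gtrsim\sqrt{k\log p/n}$. For a linear model with independent noise, the right scale is $\sqrt{\log p/n}$ (Wainwright, 2009).

This leaves two questions. What minimum signal is needed when only first-order conditions are available? Can an efficient algorithm do substantially better than hard thresholding?

### 1.2 Overview of our results

We answer both questions for Gaussian designs, in the model of Definition 1.

Our *first* result (Theorem 1) recovers the support from $O((\sqrt k+\log p)/\mu^2)$ samples when $\bar w_{\min}\ge\mu$ and $\mu\le1/\sqrt k$. Our *second* result (Theorem 2) is a matching lower bound for every convex residual loss whose derivative is continuous and piecewise linear with a kink. The minimum signal is therefore of order

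$$\frac{k^{1/4}+\sqrt{\log p}}{\sqrt n}.$$

Our *third* result (Theorem 3) shows that, for the same losses and under a lattice assumption, polynomial-time algorithms need almost the full factor $\sqrt k$. This holds even for $p=k+1$, when only $k+1$ supports of size $k$ exist.

**Table 1.** Sample sizes for kinked losses, with $k$ large, $p\ge 2k$ and $\mu\le1/(4\sqrt k)$.

| | Sufficient | Insufficient |
|---|---|---|
| Earlier bounds | $Ck\log p/\mu^2$ | $c\log p/\mu^2$ |
| **All estimators** | $C(\sqrt k+\log p)/\mu^2$ | $c(\sqrt k+\log p)/\mu^2$ |
| **Polynomial time** (Assumption 1; $p,1/\mu\le\mathrm{poly}(k)$) | $Ck\log p/\mu^2$ | $k^{1-\epsilon}/\mu^2$ |

### 1.3 Notation and organization

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For a subspace $V$, $P_V$ is the orthogonal projection and $O_V$ is the group of orthogonal maps fixing $V$ pointwise. A subscript $U$ restricts a vector, gradient or square matrix to the index set $U$. Restrictions are padded with zeros when needed. The positive constants $c,C$ depend only on the parameter $\Lambda$ below or, in the lower bounds, on the loss.

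**Organization.** The results are stated in §2 and applied in §3. We conclude in §4. All proofs are in the appendices.

## 2 A Minimax Exact Recovery Analysis

Let $\psi(t,v)=\partial_t\ell(t,v)$ and $f(w)=\mathbb E[\ell(w^\top u,v)-\ell(0,v)]$.

**Definition 1 (First-order model).** Fix a loss $\ell$ and $\Lambda\ge2$. A law of $(u,v)$ is *admissible* if:

- **(A1)** $\psi$ is $\Lambda$-Lipschitz in $t$, and $\|\psi(0,v)\|_{\psi_2}\le\Lambda$.
- **(A2)** $u\sim N(0,\Sigma)$ with $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$.
- **(A3)** $f$ is $\Lambda^{-1}$-strongly convex on $\{\|w\|\le2\}$, and $\nabla f(\bar w)=0$ for some $\|\bar w\|\le1$.

The class $\mathcal P(k,p,\mu)$ consists of the admissible laws for which $S=\operatorname{supp}(\bar w)$ has at most $k$ elements and $|\bar w_i|\ge\mu$ on $S$.

Estimators know $\ell,\Lambda,k,\mu$, but neither $\Sigma$ nor the law of $v$ given $u$. If $|S|=k$, then $\mu\le1/\sqrt k$ automatically.

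**Definition 2 (Kinked loss).** A loss is *kinked* if $\ell(t,v)=h(t-v)$, where $h$ is convex and $h'$ is continuous, piecewise linear with finitely many pieces, and not affine.

### 2.1 Preliminary: a baseline and an approximate symmetry

The following baseline is a form of the known guarantees of Jain et al. (2014) and Yuan et al. (2016).

**Proposition 1.** *Let $p\ge2$, $\mu\le1$ and $n\ge Ck\log p/\mu^2$. IHT with sparsity $O(k)$, projection onto the unit ball and a final threshold at $\mu/2$ recovers $S$ in polynomial time. It succeeds with probability at least $0.9$ for every law in $\mathcal P(k,p,\mu)$.*

Even on the true support, the empirical minimizer has Euclidean error of order $\sqrt{k/n}$. A kink can turn the *length* of this error into a bias of the same order in a single coordinate. The next result shows that, outside a small subspace, length is the only feature that needs correcting.

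For a map $\Gamma:\mathbb R^d\to\mathbb R^d$, define its symmetry defect by

$$\mathsf D_\rho(\Gamma,V)=\sup\{\|\Gamma(R\theta)-R\Gamma(\theta)\|:\ \|\theta\|\le\rho,\ R\in O_V\}.$$

**Proposition 2.** *Let $g\sim N(0,I_d)$. Let $\varphi:\mathbb R\to\mathbb R$ be a random $\Lambda$-Lipschitz function with $\varphi(0)=0$, arbitrarily dependent on $g$. Put $\Gamma(\theta)=\mathbb E[\varphi(\theta^\top g)g]$. For every $\rho>0$, integer $J\ge1$ and subspace $V_0$, there is a subspace $V\supseteq V_0$ with*

$$\dim V\le\dim V_0+2J,\qquad \mathsf D_\rho(\Gamma,V)\le 8\Lambda\rho/\sqrt J.$$

At $\rho\asymp\sqrt{k/n}$, the defect is $O(\sqrt{k/(nJ)})$. Estimating a gradient on $V$ costs about $\sqrt{J/n}$. The two balance at $J\asymp\sqrt k$.

### 2.2 Main results: the sharp rate and the computational gap

Split the sample into four equal folds, with empirical risks $f^{(1)},\dots,f^{(4)}$. Let $\hat\Sigma$ be the second-moment matrix of the design in fold 2. Put $\rho=C_1\sqrt{k/n}$ for a large constant $C_1$, and compute the pilot

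$$w_0\in\arg\min\Big\{f^{(1)}(w)+\frac{\mu^2}{8\Lambda}\|w\|_0:\ \|w\|\le1,\ \|w\|_0\le k\Big\}. \tag{2}$$

---

**Algorithm 1: Length-corrected refitting.**

**Input:** index sets $A\subseteq U$ with $\operatorname{supp}(w_0)\subseteq U$. All vectors lie in $\mathbb R^U$.

- **(S1)** Set $W=(\hat\Sigma_U)^{-1/2}$ and $\hat\Gamma(\theta)=W[\nabla_Uf^{(2)}(w_0+W\theta)-\nabla_Uf^{(2)}(w_0)]$.
- **(S2)** Among subspaces $V\supseteq\operatorname{span}\{We_i:i\in A\}$ of dimension at most $|A|+2\lceil\sqrt k\rceil$, choose one minimizing $\mathsf D_\rho(\hat\Gamma,V)$. Put $Q=I-P_V$.
- **(S3)** Set $b_l=W\nabla_Uf^{(l)}(w_0)$ for $l=3,4$. With $e$ any unit vector in $V^\perp$ (zero if there is none), put
$$\hat\nu=\sqrt{\max\{\langle Qb_3,Qb_4\rangle,0\}},\qquad\tilde b=P_Vb_3+\hat\nu e.$$
- **(S4)** Choose $\hat\theta$ minimizing $\|\hat\Gamma(\theta)+\tilde b\|$ over $\|\theta\|\le\rho$.

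**Output:** $\hat w_A$, where $\hat w=w_0+W\hat\theta$.

---

The support is chosen by a tournament. For each pair of distinct sets $F,F'$ of size at most $k$, run Algorithm 1 with $U=F\cup F'\cup\operatorname{supp}(w_0)$ and $A=F\triangle F'$. Say that $F$ *beats* $F'$ if $\mathbf 1\{|\hat w_i|>\mu/2\}=\mathbf 1\{i\in F\}$ for more than half of the indices $i\in A$. Output a set that beats all the others, if one exists.

**Theorem 1.** *Let $p\ge\max\{k,2\}$ and $\mu\le1/\sqrt k$. If*

$$n\ge C_0\,\frac{\sqrt k+\log p}{\mu^2},$$

*where $C_0$ depends only on $\Lambda$, then the tournament outputs $S$ with probability at least $0.9$ for every law in $\mathcal P(k,p,\mu)$.*

**Theorem 2.** *For each kinked loss there are $\Lambda_0,k_0,c>0$ with the following property. Let $\Lambda\ge\Lambda_0$, $k\ge k_0$, $p\ge2k$ and $\mu\le1/(4\sqrt k)$. If*

$$n\le c\,\frac{\sqrt k+\log p}{\mu^2},$$

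*then every estimator recovers $S$ with probability less than $2/3$ for some law in $\mathcal P(k,p,\mu)$ with $\Sigma=I$.*

The computational result rests on the following assumption.

**Assumption 1 (Continuous Learning With Errors, CLWE).** Let $s$ be uniform on the sphere of radius $N$ in $\mathbb R^N$. Consider independent samples $(x,z)$ with $x\sim N(0,I_N)$. In the *planted* case, $z=s^\top x+e\bmod1$ with independent $e\sim N(0,N^{-2})$. In the *null* case, $z$ is uniform on $[0,1)$ and independent of $x$. No randomized $\mathrm{poly}(N)$-time algorithm distinguishes the two cases with advantage $1/10$ for all large $N$.

Bruna et al. (2021) give a polynomial-time quantum reduction to CLWE from the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors. It applies when their frequency $\gamma$ is at least $2\sqrt N$, their noise width $\beta$ is in $(0,1)$, and $\gamma/\beta$ is polynomially bounded. Here $\gamma=\sqrt{2\pi}N$ and $\beta=\sqrt{2\pi}/N$. As is usual for CLWE, reals are read to polynomially many bits and rounding is suppressed.

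**Theorem 3.** *Suppose Assumption 1 holds. Fix a kinked loss, $\Lambda\ge\Lambda_0$, $\epsilon\in(0,1)$ and $a\ge2$. Let $p$ and $\mu$ be efficiently computable functions of $k$ with*

$$k+1\le p\le k^a,\qquad k^{-a}\le\mu\le1/(4\sqrt k).$$

*No randomized polynomial-time algorithm using $\lfloor k^{1-\epsilon}/\mu^2\rfloor$ samples recovers $S$ with probability at least $2/3$ throughout $\mathcal P(k,p,\mu)$ for all large $k$. This remains true if $\Sigma=I$ and $|S|=k$ are promised.*

**Remark 1.** At $\mu=1/(4\sqrt k)$ and $p=2k$, order $k^{3/2}$ samples are necessary and sufficient. Under Assumption 1, efficient algorithms need $k^{2-o(1)}$ samples, and hard thresholding uses $O(k^2\log k)$.

**Remark 2.** For $p=k+1$, Problem (1) amounts to $k+1$ convex quadratic programs. Theorem 3 therefore also applies to its global minimizer. Solving (1) exactly does not close the gap.

**Corollary 1 (No sparsity).** *Consider all admissible laws on $\mathbb R^p$, with $n\ge Cp^{3/2}$.*

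*(a) Some estimator satisfies $\|\hat w-\bar w\|_\infty\le Cp^{1/4}/\sqrt n$ with probability at least $0.9$.*

*(b) For a kinked loss, $\Lambda\ge\Lambda_0$ and large $p$, no estimator guarantees error $cp^{1/4}/\sqrt n$ with probability $2/3$.*

*(c) In the setting of (b), suppose Assumption 1 holds and $n=p^a$ for a fixed integer $a\ge2$. For each $\epsilon>0$, no polynomial-time estimator guarantees error $p^{1/2-\epsilon}/\sqrt n$ with probability $2/3$ for all large $p$.*

### 2.3 Comparison against prior results

- **Hard thresholding.** The $\sqrt k$-free conditions of Yuan et al. (2016) involve the gradient at an empirical minimizer, an $\ell_1$ curvature, or an objective gap. Our results do not contradict them. Theorem 2 shows that they cannot yield the scale $\sqrt{\log p/n}$ from first-order assumptions alone.

- **Smooth losses and debiasing.** Li et al. (2015) and Loh and Wainwright (2017) use further derivatives to treat general likelihoods. Lin et al. (2024) obtain root-$n$ estimation by the jackknife when $n\gtrsim p^{3/2}$, up to logarithms, for thrice differentiable scores. For general Lipschitz functionals, Koltchinskii and Li (2023) show that the plug-in rate $\sqrt{p/n}$ is optimal. Proposition 2 is the structure that lets us beat that rate.

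- **Adversarial noise.** Chen et al. (2026) separate $k\log p$ from $k^2$ samples for variable selection in linear models. Their lower bound is information-theoretic, and the noise is chosen after the design matrix is seen. Our samples are i.i.d.

- **Computational lower bounds.** The barriers of Zhang et al. (2014), Gao and Aragam (2025) and Lin, Mirrokni and Woodruff (2026) concern ill-conditioning. Ours holds with identity covariance and needs no combinatorial search. CLWE has been used for agnostic learning with nonconvex objectives (Tiegel, 2023; Diakonikolas, Kane & Ren, 2023). Our objective is convex.

- **Borrowed ideas.** Proposition 2 uses the energy increment method of Frieze and Kannan (1999). Related Gaussian dimension reductions appear in Diakonikolas et al. (2021). The rate $k^{1/4}/\sqrt n$ for testing the length of a Gaussian mean is classical (Ingster & Suslina, 2003). So is estimation by pairwise tests (Birgé, 1983).

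## 3 Applications to Statistical Learning Models

Throughout this section, (A2) holds and the risk has a minimizer $\bar w$ in the unit ball with at most $k$ nonzero entries, each of size at least $\mu$.

### 3.1 Sparsity-constrained expectile regression

Let $h'(t)=t+\delta|t|$ with $0<|\delta|<1$, and let $v$ be sub-Gaussian. This is the asymmetric squared loss. It is kinked and strongly convex, so all three theorems apply.

When $\Sigma=I$ and $n\gg k\log p$, the empirical restricted condition number is at most $(1+|\delta|)/(1-|\delta|)+o(1)$. Also $\|\nabla f_n(\bar w)\|_\infty=O(\sqrt{\log p/n})$ with high probability. The lower bounds thus hold under any fixed bound greater than one on the restricted condition number, with constants depending on that bound.

### 3.2 Sparsity-constrained Huber and logistic regression

The Huber loss, with $h'(t)=\max\{-1,\min\{t,1\}\}$, is kinked. Condition (A3) holds, for example, if the conditional density of $v-\bar w^\top u$ is bounded below on a sufficiently long interval centered at zero. All three theorems apply to the admissible laws for this loss.

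For the logistic loss $\log(1+e^{-2vt})$ with $v=\pm1$, the derivative is bounded and the second derivative is $\operatorname{sech}^2t$. Hence (A1) and (A3) hold, for a suitable $\Lambda$, whatever the label distribution. For $\mu\le1/\sqrt k$, Theorem 1 gives recovery from $O((\sqrt k+\log p)/\mu^2)$ samples under arbitrary misspecification. We claim no matching lower bound for this smooth loss.

## 4 Conclusions

For Gaussian designs and kinked losses, in the parameter range of Theorem 2, exact support recovery has sample complexity $\Theta((\sqrt k+\log p)/\mu^2)$. Under the CLWE assumption, and with $p$ and $1/\mu$ polynomial in $k$, efficient algorithms cannot improve the exponent of $k$ attained by hard thresholding. The lower bounds concern worst-case response distributions. The upper bound relies on rotation invariance of the whitened design, and the rate for general sub-Gaussian designs remains open.

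## A Technical Lemmas

**Lemma 1.** *Assume (A1) and (A2), and put $Z=\nabla f_n-\nabla f$. Fix a $d$-dimensional subspace $E$, a point $\|w_0\|\le1$, a radius $\rho>0$ and $t\ge1$ with $d+t\le n$. Let $r=\sqrt{(d+t)/n}$. Each of the following holds with probability at least $1-2e^{-t}$:*

*(a) $\|P_EZ(w_0)\|\le Cr$.*

*(b) $\|P_E(\hat\Sigma-\Sigma)P_E\|\le Cr$.*

*(c) $\sup_{\theta\in E,\ \|\theta\|\le\rho}\|P_E[Z(w_0+\theta)-Z(w_0)]\|\le C\rho r$.*

*Moreover, $\operatorname{Cov}Z(w_0)\preceq(C/n)I$.*

*Proof.* For a unit vector $a$, the variables $\psi(w_0^\top u,v)a^\top u$ and $(a^\top u)^2$ have bounded sub-exponential norm. This gives the covariance bound. Bernstein's inequality on a $1/4$-net gives (a) and (b).

For (c), the variable

$$[\psi((w_0+\theta)^\top u,v)-\psi((w_0+\theta')^\top u,v)]\,a^\top u$$

has sub-exponential norm at most $C\|\theta-\theta'\|$. Take $2^{-l}\rho$-nets of the ball, of size at most $(3\cdot2^l)^d$, starting from $\{0\}$ at $l=0$. Link each point at level $l\ge1$ to a nearest point at level $l-1$.

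Apply Bernstein's inequality to every link and every $a$ in a $1/2$-net of the unit sphere of $E$. Outside an event of probability $2^{-l}e^{-t}$, all increments at level $l$ have norm at most

$$C2^{-l}\rho\,(\sqrt{lr^2}+lr^2)\le Cl2^{-l}\rho r.$$

Sum over $l$ and use continuity. $\square$

**Lemma 2.** *Let $n\ge d$ and $\tau=1/(3\sqrt n)$. From one observation $\hat\beta\sim N(\beta,\tau^2I_d)$, one can efficiently generate $n$ independent samples $(x,\beta^\top x+g)$, with $(x,g)\sim N(0,I_{d+1})$, up to total variation error $e^{-n/2}$.*

*Proof.* Draw a standard Gaussian $n\times d$ matrix $X$. Except with probability $e^{-n/2}$, we have $\|X\|\le3\sqrt n$. In that case use the responses $X\hat\beta+(I-\tau^2XX^\top)^{1/2}g'$ with fresh $g'\sim N(0,I_n)$. Given $X$, their law is $N(X\beta,I_n)$. $\square$

**Two-component laws.** Both lower bounds use one construction. Fix a kinked loss, and let $L$ be the Lipschitz constant of $h'$. After shifting the response by a constant, we may assume

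$$h'(t)=h'(0)+a_0t+\delta|t|\qquad(|t|\le3r_0), \tag{A.1}$$

where $a_0>0$, $\delta\ne0$ and $0<r_0\le1/4$.

Let $d=k-1$, $\beta\in\mathbb R^d$ and $j\in\{k,\dots,p\}$. Draw $x\sim N(0,I_d)$. Then draw $(y,\sigma)\in\mathbb R\times\{\pm1\}$ from one of two components, each chosen with probability $1/2$.

- *Regular:* $y=\beta^\top x+g$, where $g\sim N(0,1)$, $\sigma$ is a fair sign, and $x,g,\sigma$ are independent.
- *Singular:* $y$ is independent of $x$, $\|y\|_{\psi_2}\le1$, and $\mathbb E[\sigma\mid x]=0$. The conditional law of $(y,\sigma)$ depends on $x$ only through $\beta^\top x$.

Set $u_{[d]}=x$ and $u_j=\sigma|g'|$ with fresh $g'\sim N(0,1)$. Fill the other coordinates with fresh standard Gaussians. Then $u\sim N(0,I_p)$.

Finally let $v=y+\tilde w^\top u$, where $\tilde w$ equals $2\mu$ on $[d]$ and zero elsewhere. For $\theta\in\mathbb R^d$, put

$$G(\theta):=\partial_jf(\tilde w+\theta)=(2\pi)^{-1/2}\,\mathbb E_{\rm sing}[\sigma h'(\theta^\top x-y)].$$

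**Lemma 3.** *There are $c_0,\Lambda_0>0$, depending only on the loss, with the following property. Suppose that*

$$\mu\le1/(4\sqrt k),\quad\|\beta\|\le c_0,\quad\|\beta\|_\infty\le c_0\mu,\quad|G(0)|\le L\|\beta\|.$$

*Then the law is admissible with $\Lambda=\Lambda_0$, and:*

*(a) $\bar w_i\ge\mu$ on $[d]$, and $\bar w$ vanishes outside $[d]\cup\{j\}$. If $\beta=0$, then $\bar w_j=0$.*

*(b) The minimizer $\theta^\circ$ of $f(\tilde w+\theta)$ over $\mathbb R^d$ satisfies $c\|\beta\|\le\|\theta^\circ\|\le C\|\beta\|$.*

*(c) $|\bar w_j|\ge|G(\theta^\circ)|/(2L)$.*

*Proof.* Conditions (A1) and (A2) are immediate, and $f$ is convex and $L$-smooth.

The function $z\mapsto\mathbb Eh(z^\top u-g)$ has Hessian $\mathbb E[\kappa(z^\top u)uu^\top]$, where $\kappa(t)=\mathbb Eh''(t-g)$ is positive and continuous. For $\|z\|\le4$, restrict this expectation to the event that the component of $u$ along $z$ is at most one in size. This bounds the Hessian below by $cI$. The regular component therefore makes $f$ strongly convex on $\{\|w\|\le2\}$.

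Gaussian integration by parts gives

$$\nabla_{[d]}f(\tilde w+\theta)=\tfrac12\kappa_1(\theta)(\theta-\beta)+\tfrac12\kappa_2(\theta)\theta, \tag{A.2}$$

where $\kappa_1(\theta)=\mathbb Eh''((\theta-\beta)^\top x-g)$ and $\kappa_2(\theta)=\mathbb E_{\rm sing}h''(\theta^\top x-y)$. The second term is zero at $\theta=0$. Hence

$$c\|\beta\|\le\|\nabla_{[d]}f(\tilde w)\|\le\|\nabla f(\tilde w)\|\le2L\|\beta\|.$$

Strong convexity and smoothness now give (b). They also give a unique minimizer $\bar w$ with $\|\bar w-\tilde w\|\le C\|\beta\|$. Since $\|\tilde w\|\le1/2$, (A3) follows for small $c_0$.

The law is invariant under negating the component of $u$ orthogonal to $\beta$ and $e_j$ while keeping $y$ fixed. By uniqueness, $\bar w-\tilde w=\alpha'\beta+\bar w_je_j$ with $|\alpha'|\le C$. This proves (a).

The full gradient at $\tilde w+\theta^\circ$ is $G(\theta^\circ)e_j$. Convexity and smoothness give

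$$G(\theta^\circ)\bar w_j\le f(\bar w)-f(\tilde w+\theta^\circ)\le-G(\theta^\circ)^2/(2L),$$

which proves (c). $\square$

## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Start at zero. Each iteration takes a gradient step of size $\eta=\Lambda^{-5}$, keeps the largest $K$ entries, and projects onto the unit ball. Let $F$ be the retained set and $U=F\cup S\cup\operatorname{supp}(w)$.

Apply Lemma 1(a),(c) with a union bound over all index sets of size at most $3K$. With probability at least $0.9$, every such restricted gradient has error at most $C\sqrt{k\log p/n}$ on its unit ball. Since $\nabla f$ is $\Lambda^2$-Lipschitz, $y=w-\eta\nabla_Uf_n(w)$ satisfies

$$\|y-\bar w\|\le\sqrt{1-\Lambda^{-6}}\,\|w-\bar w\|+C\sqrt{k\log p/n}.$$

Also $y_F-\bar w=(y-\bar w)_{F\cup S}-y_{S\setminus F}$, and $\|y_{S\setminus F}\|\le\sqrt{k/(K-k)}\,\|y_{F\setminus S}\|$. Truncation thus expands the error by a factor of at most $1+\sqrt{k/(K-k)}$. Projection does not expand it.

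For $K$ a large multiple of $k$, the iteration contracts. If $K\ge p$, no truncation is needed. After $O(\log(2/\mu))$ steps the error is below $\mu/2$. $\square$

*Proof of Proposition 2.* By scaling, take $\rho=\Lambda=1$. Let $H=L^2(\mathbb R,ds/(1+s^2))$. The derivative $\Phi=\varphi'$ is a random element of $H$ with $\|\Phi\|_H^2\le\pi$.

Let $K_t(s)=\operatorname{sign}(t)(1+s^2)$ for $s$ between $0$ and $t$, and zero otherwise. Then

$$\varphi(t)=\langle\Phi,K_t\rangle_H,\qquad\|K_t\|_H^2=|t|+|t|^3/3.$$

For a subspace $V$, define

$$\Phi_V=\mathbb E[\Phi\mid P_Vg],\qquad\Gamma_V(\theta)=\mathbb E[\langle\Phi_V,K_{\theta^\top g}\rangle_H\,g].$$

For $R\in O_V$, the substitution $g\mapsto Rg$ preserves both $P_Vg$ and the law of $g$. Thus $\Gamma_V(R\theta)=R\Gamma_V(\theta)$. It suffices to find $V$ with $\|\Gamma-\Gamma_V\|\le4/\sqrt J$ on the unit ball.

Start with $V=V_0$. Suppose some $\|\theta\|\le1$ and unit vector $a$ satisfy $\langle a,\Gamma(\theta)-\Gamma_V(\theta)\rangle>4/\sqrt J$. Put $V'=V+\operatorname{span}\{\theta,a\}$.

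The random element $Y=(a^\top g)K_{\theta^\top g}$ is a function of $P_{V'}g$. By Hölder's inequality,

$$\mathbb E\|Y\|_H^2\le\mathbb E|g_1|^3+\tfrac13\mathbb E|g_1|^5<4.$$

Consequently,

$$\frac4{\sqrt J}<\mathbb E\langle\Phi-\Phi_V,Y\rangle_H=\mathbb E\langle\Phi_{V'}-\Phi_V,Y\rangle_H\le2\big(\mathbb E\|\Phi_{V'}-\Phi_V\|_H^2\big)^{1/2}.$$

By orthogonality of conditional expectations, replacing $V$ by $V'$ raises $\mathbb E\|\Phi_V\|_H^2$ by more than $4/J$. This quantity never exceeds $\pi$, so the process stops in fewer than $J$ steps. $\square$

## C Proof of Theorem 1

Here $n$ denotes the size of one fold, which affects only constants. We first analyze Algorithm 1 with a fixed pilot.

**Lemma 4.** *Fix an admissible law and a point $w_0$ with $\|w_0\|\le1$ and $\|w_0-\bar w\|\le\rho/(2\Lambda)$. Fix $U_0\supseteq S\cup\operatorname{supp}(w_0)$ with $|U_0|\le2k$. There is an event $\mathcal E_0$, of probability at least $0.95$, with the following property.*

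*Let $U\supseteq U_0$, $|U|\le3k$ and $U\setminus U_0\subseteq A\subseteq U$. Let $t\ge1$ and $n\ge C(k^{3/2}+t)$. Then on $\mathcal E_0$, outside a further event of probability $8e^{-t}$,*

$$\|(\hat w-\bar w)_A\|\le C\varepsilon,\qquad\varepsilon:=\sqrt{(\sqrt k+|A|+t)/n}.$$

*Proof.* For $l=3,4$, put $\xi_l=\nabla f^{(l)}(w_0)-\nabla f(w_0)$. Put $K_0=(\hat\Sigma_{U_0})^{-1}$. Given fold 2, the vectors $\xi_3,\xi_4$ are independent and centered, with covariances at most $(C/n)I$. The conditional second moment of $\xi_3^\top K_0\xi_4$ is therefore at most $Ck\|K_0\|^2/n^2$. By Chebyshev's inequality, we may take

$$\mathcal E_0=\{|\xi_3^\top K_0\xi_4|\le C\|K_0\|\sqrt k/n\}.$$

This event does not depend on $U$, $A$ or $t$.

**Step (a): the learned map.** Put $r=\sqrt{(k+t)/n}$. Since $n\ge Ck^{3/2}$,

$$\rho r+\rho k^{-1/4}\le C\varepsilon. \tag{C.1}$$

Let $W_*=(\Sigma_U)^{-1/2}$ and

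$$\Gamma(\theta)=W_*[\nabla_Uf(w_0+W_*\theta)-\nabla_Uf(w_0)].$$

This map has the form in Proposition 2, with $g=W_*u_U$ and $\varphi(s)=\psi(w_0^\top u+s,v)-\psi(w_0^\top u,v)$. By (A2) and (A3),

$$\|\Gamma(\theta)-\Gamma(\theta')\|\ge\Lambda^{-2}\|\theta-\theta'\|\qquad(\|\theta\|,\|\theta'\|\le\rho). \tag{C.2}$$

Apply Lemma 1(b),(c) to fold 2, with $E=\mathbb R^U$ and radius $2\Lambda\rho$. They fail with probability at most $4e^{-t}$. When they hold, $\hat\Sigma_U$ has spectrum in $[1/(2\Lambda),2\Lambda]$. The inverse square root is operator-Lipschitz on such matrices, so $\|W-W_*\|\le Cr$.

Put $\bar\theta=W^{-1}(\bar w-w_0)$ and $b=W\nabla_Uf(w_0)$. Then $\|\bar\theta\|\le\rho$. The Lipschitz continuity of $\nabla f$ and the identity $\nabla f(\bar w)=0$ give

$$\sup_{\|\theta\|\le\rho}\|\hat\Gamma(\theta)-\Gamma(\theta)\|\le C\rho r,\qquad\|\hat\Gamma(\bar\theta)+b\|\le C\rho r. \tag{C.3}$$

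Use Proposition 2 with $J=\lceil\sqrt k\rceil$, together with (C.1) and (C.3). The subspace chosen in (S2) satisfies

$$\mathsf D_\rho(\hat\Gamma,V)\le C\varepsilon. \tag{C.4}$$

**Step (b): the length estimate.** Condition on fold 2. By block inversion, $D=W^2-K_0$ has rank at most $|U\setminus U_0|\le|A|$. Also $\|D\|,\|K_0\|\le C$.

The subspace $E=WV+\operatorname{span}\{WQb\}+\operatorname{range}(D)$ is now fixed and has dimension $O(\sqrt k+|A|)$. By Lemma 1(a), except with probability $4e^{-t}$, both $\|P_E\xi_3\|$ and $\|P_E\xi_4\|$ are at most $C\varepsilon$.

Write $\zeta_l=b_l-b=W(\xi_l)_U$ and $\nu=\|Qb\|$. We obtain

$$\|P_V\zeta_l\|\le C\varepsilon,\qquad|\langle Qb,\zeta_l\rangle|\le C\nu\varepsilon.$$

On $\mathcal E_0$ we also have

$$|\langle\zeta_3,\zeta_4\rangle|\le|\xi_3^\top K_0\xi_4|+|\xi_3^\top D\xi_4|\le C\varepsilon^2.$$

Insert these bounds in the identity

$$\langle Qb_3,Qb_4\rangle-\nu^2=\langle Qb,\zeta_3+\zeta_4\rangle+\langle\zeta_3,\zeta_4\rangle-\langle P_V\zeta_3,P_V\zeta_4\rangle.$$

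This gives $|\hat\nu^2-\nu^2|\le C(\nu\varepsilon+\varepsilon^2)$. If $\nu\ge\varepsilon$, divide by $\hat\nu+\nu\ge\nu$. Otherwise both $\nu$ and $\hat\nu$ are $O(\varepsilon)$. In either case, $|\hat\nu-\nu|\le C\varepsilon$.

**Step (c): rotation.** Choose $R\in O_V$ with $RQb=\nu e$. By Step (b), $\|Rb-\tilde b\|\le C\varepsilon$. By (C.1), (C.3) and (C.4),

$$\|\hat\Gamma(R\bar\theta)+\tilde b\|\le\mathsf D_\rho(\hat\Gamma,V)+\|\hat\Gamma(\bar\theta)+b\|+\|\tilde b-Rb\|\le C\varepsilon.$$

The point $R\bar\theta$ is feasible in (S4), so $\|\hat\Gamma(\hat\theta)-\hat\Gamma(R\bar\theta)\|\le C\varepsilon$. Now (C.2) and (C.3) give $\|\hat\theta-R\bar\theta\|\le C\varepsilon$.

Since $P_VR=P_V$, it follows that $\|P_V(\hat\theta-\bar\theta)\|\le C\varepsilon$. For $i\in A$ we have $We_i\in V$, so

$$(\hat w-\bar w)_A=(WP_V(\hat\theta-\bar\theta))_A.$$

This proves the lemma. $\square$

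*Proof of Theorem 1.* For $|F|\le k$, put $j_F=|F\triangle S|$ and $t_F=7+2j_F\log p$. At most $p^j$ sets have $j_F=j$, so $\sum_Fe^{-t_F}\le2e^{-7}$.

Since $\mu\le1/\sqrt k$, we have $n\ge C_0(k^{3/2}+k\log p)$. For large $C_0$, the sample size conditions of Lemmas 1 and 4 hold for every $t_F$.

**The pilot.** Apply Lemma 1(a),(c) to fold 1. Except with probability $8e^{-7}$, simultaneously for all $F$, the restricted gradient error on the unit ball of $\mathbb R^{F\cup S}$ is at most $r_F=C\sqrt{(k+t_F)/n}$.

Take $F=\operatorname{supp}(w_0)$, $\Delta=\|w_0-\bar w\|$ and $\lambda=\mu^2/(8\Lambda)$. Comparing $w_0$ with $\bar w$ in (2) gives

$$\frac{\Delta^2}{2\Lambda}-r_F\Delta\le\lambda(|S|-|F|)=2\lambda|S\setminus F|-\lambda j_F\le\frac{\Delta^2}{4\Lambda}-\lambda j_F,$$

where we used $\mu^2|S\setminus F|\le\Delta^2$. Therefore

$$\frac{\Delta^2}{8\Lambda}+\lambda j_F\le2\Lambda r_F^2\le\frac{Ck}n+\frac{Cj_F\log p}n.$$

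For large $C_0$, the last term is at most $\lambda j_F$. Hence $\Delta\le C\sqrt{k/n}$. We fix $C_1$, independently of $C_0$, so that this is at most $\rho/(2\Lambda)$.

**The tournament.** Condition on such a pilot and put $U_0=S\cup\operatorname{supp}(w_0)$. Apply Lemma 4 with $t=t_F$ to each match between $S$ and $F\ne S$. All the resulting bounds hold except with probability $0.05+16e^{-7}$.

An index of $A=F\triangle S$ is misclassified only if $|\hat w_i-\bar w_i|\ge\mu/2$. The number of such indices is at most

$$\frac{C(\sqrt k+j_F\log p)}{n\mu^2}\le\frac C{C_0}j_F<\frac{j_F}2.$$

Thus $S$ beats every other set. Two sets cannot beat each other, since they disagree at every index of $A$. The output is therefore $S$. The total failure probability is at most $0.05+24e^{-7}<0.1$. $\square$

## D Proof of Theorem 2

It suffices to prove the bound for each of the two terms.

**The term $\log p/\mu^2$.** For $j=k,\dots,p$, let $u\sim N(0,I)$ and $v=\mu(\mathbf 1_{[k-1]}+e_j)^\top u+g$, with independent $g\sim N(0,1)$. The gradient vanishes at the displayed coefficient vector. These laws are admissible by the Hessian calculation in Lemma 3.

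Their $n$-sample Kullback–Leibler divergences equal $n\mu^2$. Fano's inequality bounds the average success probability by $(n\mu^2+\log2)/\log(p/2)$. This is below $2/3$ if $n\le c\log p/\mu^2$ and $k$ is large.

**The term $\sqrt k/\mu^2$.** This part needs only $p\ge k$. Use a two-component law with $j=k$. In the singular component, let $(y,\sigma)$ be independent of $x$ and equal to

$$(0,1),\quad(-r_0,-1),\quad(-2r_0,1)$$

with probabilities $1/4$, $1/2$ and $1/4$. Then $G(\theta)=\mathbb EB(\theta^\top x)/(4\sqrt{2\pi})$, where

$$B(t)=h'(t)-2h'(t+r_0)+h'(t+2r_0).$$

By (A.1), $B(t)=\delta(|t|-t)$ for $|t|\le r_0$. Elsewhere the two sides differ by at most $Ct^2$. Hence

$$G(\theta)=\frac{\delta}{4\pi}\|\theta\|+O(\|\theta\|^2).$$

We compare $\beta=0$ with $\beta$ uniform on $\{\pm\rho/\sqrt d\}^d$, where now $\rho=C_2\mu$. For large $k$, Lemma 3 applies in both cases. In the first case $\bar w_k=0$. In the second case $|\bar w_k|\ge c\rho\ge\mu$, once $C_2$ is large. All these laws belong to $\mathcal P(k,p,\mu)$, and the two cases have different supports.

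Extra samples only help, so take $n=\lfloor c_1\sqrt k/\mu^2\rfloor$. For large $k$, this is at least $d$. The singular component does not involve $\beta$. By Lemma 2, the data can therefore be simulated from $\hat\beta\sim N(\beta,\tau^2I)$.

With $\beta'$ an independent copy of $\beta$, the $\chi^2$-divergence between the two laws of $\hat\beta$ satisfies

$$1+\chi^2=\mathbb Ee^{\langle\beta,\beta'\rangle/\tau^2}=\cosh\!\Big(\frac{\rho^2}{d\tau^2}\Big)^d\le\exp\!\Big(\frac{81n^2\rho^4}{2d}\Big)\le\exp(81c_1^2C_2^4).$$

For small $c_1$ and large $k$, the two data distributions are within total variation distance $1/4$. No estimator can then succeed with probability $2/3$ in both cases. $\square$

## E Proof of Theorem 3

The reduction makes the CLWE secret nearly proportional to $\theta^\circ$. The hidden periodicity then lines up with the kink and moves one coordinate of $\bar w$ away from zero.

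We may assume $\epsilon\le1/2$. Given the CLWE dimension $N$, set

$$d=N^{\lceil10/\epsilon\rceil},\quad k=d+1,\quad n=\lfloor k^{1-\epsilon}/\mu^2\rfloor,\quad T=N^2,\quad\rho=C_3\mu T^2,\quad\omega=T/\rho,$$

where $C_3$ is a large constant. Put $\tau^2=1/(9n)$ and $\tau_0^2=\rho^2/d$.

All limits below are as $N\to\infty$. Since $T\le d^{\epsilon/5}$, for large $N$ we have

$$n\ge d,\qquad\tau_0\le\tau,\qquad\rho T=o(1),\qquad\rho\sqrt{\log d/d}=o(\mu). \tag{E.1}$$

Let $\kappa_0=\mathbb Eh''(g)$ and $\alpha=\kappa_0/(\kappa_0+a_0)\in(0,1)$.

**Step (a): the hard laws.** Define a two-component law $P_{\beta,j}$ as follows. In the singular component, let

$$z=\frac{\alpha\omega}{2\pi}\beta^\top x+e\bmod1,\qquad e\sim N(0,N^{-2}). \tag{E.2}$$

Draw $y\sim N(0,\rho^2)$ independently. Then draw a sign $\sigma$ with conditional mean

$$\tfrac12\big[\cos(\omega y-2\pi z)-e^{-T^2/2}\cos(2\pi z)\big]. \tag{E.3}$$

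This expression lies in $[-1,1]$ and averages to zero over $y$, so $\mathbb E[\sigma\mid x]=0$.

Call $\beta$ *typical* if $\rho/2\le\|\beta\|\le2\rho$ and $\|\beta\|_\infty\le2\rho\sqrt{\log d/d}$. A draw from $N(0,\tau_0^2I)$ is typical with probability $1-o(1)$.

Fix a typical $\beta$. Since $\mathbb E\sigma=0$, we have $|G(0)|\le L\rho/\pi\le L\|\beta\|$. By (E.1), Lemma 3 applies.

**Step (b): coordinate $j$ is nonzero.** We have $\|\theta^\circ\|=O(\rho)$. In (A.2), $\kappa_1(\theta^\circ)$ is the mean of $h''$ under a centered Gaussian of variance $1+O(\rho^2)$. It therefore equals $\kappa_0+O(\rho^2)$.

Similarly, $\kappa_2(\theta^\circ)$ is the mean of $h''$ under a centered Gaussian of positive variance $O(\rho^2)$. By (A.1), it equals $a_0+O(\rho^2)$. Setting (A.2) to zero gives $\|\theta^\circ-\alpha\beta\|=O(\rho^3)$. Since $G$ is Lipschitz,

$$G(\theta^\circ)=G(\alpha\beta)+O(\rho^3).$$

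Let $Y=\alpha\beta^\top x-y$. It is a centered Gaussian with standard deviation $\varsigma\in[\rho,3\rho]$. Equations (E.2) and (E.3) give

$$G(\alpha\beta)=\frac{e^{-2\pi^2/N^2}}{2\sqrt{2\pi}}\,\mathbb E[h'(Y)\cos\omega Y]+O(e^{-T^2/2}).$$

By (A.1), $h'(t)=h'(0)+a_0t+\delta|t|+O(|t|^3)$ on all of $\mathbb R$. The constant contributes $O(e^{-T^2/2})$, and the linear term contributes zero.

For the kink, let $\phi$ be the standard Gaussian density. Two integrations by parts and the Riemann–Lebesgue lemma give

$$\int_0^\infty t\phi(t)\cos(\lambda t)\,dt=-\frac{\phi(0)+o(1)}{\lambda^2}\qquad(\lambda\to\infty).$$

Hence $\mathbb E[|Y|\cos\omega Y]=-(2\phi(0)+o(1))/(\omega^2\varsigma)$. Altogether,

$$|G(\theta^\circ)|\ge c\rho/T^2-O(\rho^3)-O(e^{-T^2/2}).$$

Both error terms are $o(\rho/T^2)$, by (E.1) and $\mu\ge k^{-a}$. Lemma 3(c) gives $|\bar w_j|\ge cC_3\mu$, with $c$ independent of $C_3$. For large $C_3$, therefore, $P_{\beta,j}\in\mathcal P(k,p,\mu)$ and its support is $[d]\cup\{j\}$.

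**Step (c): the reduction.** Put

$$m=\frac{\tau_0^2}{\tau_0^2+\tau^2},\qquad\tau_1^2=\frac{\tau_0^2\tau^2}{\tau_0^2+\tau^2}\ge\frac{\tau_0^2}2.$$

Let $\hat\beta\sim N(0,(\tau_0^2+\tau^2)I)$ and $\beta'\sim N(0,\tau_1^2I)$ be independent, and put $\beta=m\hat\beta+\beta'$. A covariance calculation shows that

$$\beta\sim N(0,\tau_0^2I),\qquad\hat\beta\mid\beta\sim N(\beta,\tau^2I). \tag{E.4}$$

Given $n$ CLWE samples, the distinguisher proceeds as follows.

1. Draw $R$ with the law of $\|\alpha\omega\beta'/(2\pi)\|$. Reject if $R<N$. This has probability $o(1)$, because $R\ge cT$ with high probability.
2. Extend each $x$ to dimension $d$ with fresh Gaussians, and add $\sqrt{R^2-N^2}\,x_{N+1}$ to its label modulo one. Apply one common uniformly random rotation to all the $x$'s.
3. Draw $\hat\beta$ independently, and add $\alpha\omega m\hat\beta^\top x/(2\pi)$ to each label modulo one.
4. Form $n$ singular samples using (E.3). Form $n$ regular samples from $\hat\beta$ using Lemma 2.
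5. Draw $j$ uniformly from $\{k,k+1\}$. Mix the two components by fair coins, and form $n$ pairs $(u,v)$.
6. Run the recovery algorithm. Accept exactly when it outputs $[d]\cup\{j\}$.

The running time is polynomial in $N$.

*Planted case.* After Step 2, the secret is uniform on the sphere of radius $R$. Up to the rejection event, it has the law of $\alpha\omega\beta'/(2\pi)$. After Step 3, the labels obey (E.2) with $\beta=m\hat\beta+\beta'$.

Given $(\beta,\hat\beta)$, the singular samples are i.i.d. with a law that depends only on $\beta$. Given $\beta$, they are thus independent of the regular samples. By (E.4) and Lemma 2, up to total variation error $o(1)$, the data are i.i.d. from $P_{\beta,j}$ with $\beta\sim N(0,\tau_0^2I)$. By Steps (a) and (b), the distinguisher accepts with probability at least $2/3-o(1)$.

*Null case.* The labels remain uniform and independent of everything else. Expression (E.3) averages to zero over $z$. Hence each $u_j$ is a standard Gaussian independent of the rest of the data, and the data are independent of $j$. The distinguisher accepts with probability at most $1/2$.

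The advantage is at least $1/6-o(1)$, contradicting Assumption 1. $\square$

## F Proof of Corollary 1

**(a)** Let $w_0$ minimize $f^{(1)}$ on the unit ball. Lemma 1 and (A3) give $\|w_0-\bar w\|\le C\sqrt{p/n}$, except with probability $4e^{-7}$. For each $i$, apply Lemma 4 with $k=p$, $U=U_0=[p]$, $A=\{i\}$ and $t=7+\log p$. A union bound finishes the proof, since $\log p\le\sqrt p$.

**(b)** Use the second construction in Appendix D with $k=p$ and $\mu^2=c_1\sqrt p/n$. An estimate with error below $\mu/2$ would distinguish its two cases.

**(c)** We may assume that $\epsilon\in(0,1)$ is rational. Take $k=p-1$ and $\mu^2=k^{1-\epsilon}/n$. For large $p$, the conditions of Theorem 3 hold and $p^{1/2-\epsilon}/\sqrt n<\mu/2$. Thresholding the estimate at $\mu/2$ would recover the support, contradicting Theorem 3. $\square$
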